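# A Hölder open mapping theorem under a sharp dimension condition, and necessary conditions of optimality

Claude

*Autonomous unpublished manuscript*

We prove an open mapping theorem for continuous mappings $F$ from a convex subset of a separable normed space into $\mathbb R^m$. Its hypothesis concerns one point only. For every $k<m$, the unit vectors $e$ for which a chosen open family of Hölder descent directions of $(e,F)$ has homological index at most $k$ must form a set of dimension less than $k$. The case $k=0$ corresponds to the zero-separability of Khanh and Luan. None of these $m$ bounds can be relaxed, and a semialgebraic lower bound for the index forces openness exactly when it satisfies them. A multiplier rule for problems with continuous data follows.

## 1. Introduction

Many multiplier rules come from open mapping theorems, and such theorems are known for many kinds of derivatives. The interior mapping theorem of Halkin [9] is of first order. The higher order theorems of Frankowska [8] give estimates that are uniform near the reference point. At a single degenerate point one usually asks for a regular zero of a homogeneous model, as do Sussmann [16], Arutyunov and Zhukovskiy [5], Boarotto, Monti and Palmurella [7] and Roubal [14]. For quadratic models there is also a test on the scalar functionals $(e,F)$. The index theorem of Agrachev and Sarychev [3], [2, Theorem 20.3] gives openness if every critical $(e,F)$ has Morse index at least the corank. Arutyunov [4] proved necessary conditions of the same type.

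Khanh and Luan [11, Theorem 3.1] proposed a scalar test for Hölder mappings. They assume a symmetry and a semicontinuity property of Hölder subgradients near $x_0$. They also assume zero-separability, which says that each $(e,F)$ has a direction of descent of order $\alpha<1$. We show that these three hypotheses never hold together (Proposition 2.1). If the semicontinuity is dropped and the symmetry is kept at $x_0$ only, the statement is true for $m=1$ and false for every $m\ge2$.

In this paper we determine what must be added. Let $N(e)$ be a set of descent directions of $(e,F)$. We require the graph of $N$ to be open, with directions taken in a separable convex set $T$ of tangent vectors. Let $\iota(e)$ be the least degree in which the pair $(T,N(e))$ has nonzero homology. Theorem 3.1 states that a continuous $F$ is open at $x_0$, with a Hölder rate and stably under perturbations, if
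$$\dim\{e:\ |e|=1,\ \iota(e)\le k\}<k\qquad\text{for }k=0,\dots,m-1 .$$
For $k=0$ this says that no $N(e)$ is empty. No differentiability or Hölder continuity is needed, and each component of $F$ may have its own order.

Each of the $m$ inequalities is sharp, even for odd Hölder mappings (Example 3.1). Together they characterize the semialgebraic lower bounds for $\iota$ that force openness (Theorem 3.2). The theorem contains the regular zero criterion for the dilations used here (Remark 3.1), and it weakens the hypothesis of the index theorem for twice differentiable mappings (Corollary 3.2). It also applies to mappings reached by neither (Example 3.2).

We add two comments. First, the topological tools have precedents. Agrachev [1] studies the set of pairs (multiplier, point) where the Lagrangian has a given sign, the associated relative groups and, for quadratic forms, the strata of the Morse index. Bounding the dimension of the exceptional set degree by degree is the idea of Sklyarenko's form of the Vietoris–Begle theorem [15]; compare the selection theorems of Michael [12]. Our contribution is the openness criterion for arbitrary continuous mappings, together with its exactness. Second, the criterion is not necessary for an individual mapping. The mapping $z\mapsto z^2$ of $\mathbb C$ is open, although its sets of second order descent directions all have index $1$.

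## 2. Hölder subgradients and descent families

Throughout, $X$ is a real normed space, $U\subset X$ is open, $x_0\in U$, and $F=(f^1,\dots,f^m):U\to\mathbb R^m$ is continuous. We write $S$ for the Euclidean unit sphere of $\mathbb R^m$ and $B(x,r)$ for open balls. The symbol $\dim$ denotes topological dimension, with $\dim\emptyset=-1$. Homology is singular, with coefficients in one fixed field, $\mathbb Q$ or $\mathbb Z/p$.

We first recall the notions of [11]. Let $X$ be finite dimensional and $0<\alpha\le1$. For a functional $f$ put
$$f_\alpha(x;v)=\limsup_{\lambda\downarrow0}\lambda^{-\alpha}\bigl(f(x+\lambda v)-f(x)\bigr).$$
The subgradient $\partial_\alpha f(x)$ consists of the continuous odd functionals $\varphi\le f_\alpha(x;\cdot)$ that are positively homogeneous of degree $\alpha$. Such functionals are normed by $\sup_{\|v\|=1}|\varphi(v)|$. One sets $\partial_\alpha F(x)=\prod_i\partial_\alpha f^i(x)$.

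If $f$ is locally Hölder of degree $\alpha$ at $x$, then $p=f_\alpha(x;\cdot)$ is continuous and positively homogeneous of degree $\alpha$. If also $\partial_\alpha f(x)\ne\emptyset$, then
$$f_\alpha(x;v)=\max\{\varphi(v):\varphi\in\partial_\alpha f(x)\}.\tag{1}$$
Indeed, in this case $p(w)+p(-w)\ge0$. For $v\neq0$ the maximum is attained at
$$\varphi(w)=\tfrac12\bigl(p(w)-p(-w)\bigr)+\tfrac12\cos\angle(v,w)\,\bigl(p(w)+p(-w)\bigr),\qquad\varphi(0)=0,$$
where the angle refers to any Euclidean structure on $X$.

Theorem 3.1 of [11] concerns a convex set $C$, a subspace $L$, a point $x_0\in U\cap\overline C\cap L$ and a locally Hölder mapping $F$ of degree $\alpha<1$. It derives $F(x_0)\in\operatorname{int}F(U\cap C)$ from the following assumptions.

(a) $\emptyset\ne\partial_\alpha(-F)(x)\subset-\partial_\alpha F(x)$ for all $x\in L$ near $x_0$.

(b) Each multifunction $x\mapsto\partial_\alpha f^i(x)$, restricted to $L$, is upper Hausdorff semicontinuous at $x_0$.

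(c) For each $e\in S$, some $v\in C\cap L-x_0$ satisfies $(e,\theta(v))<0$ for all $\theta\in\partial_\alpha F(x_0)$.

**PROPOSITION 2.1.** For $0<\alpha<1$ and locally Hölder $F$ of degree $\alpha$, conditions (a), (b) and (c) cannot hold together.

*Proof.* Write $f=f^1$. By (c) for the first basis vector and by (1), there is $v\in L$ with $f_\alpha(x_0;v)<0$. By (a), (b) and (1), there is $\delta>0$ such that $f_\alpha(x_0+tv;v)<0$ for $0\le t\le\delta$.

Choose $M$ so large that $h(t)=f(x_0+tv)+Mt$ satisfies $h(\delta)>h(0)$. Then $h$ attains its minimum on $[0,\delta]$ at some $t<\delta$. Hence $f(x_0+(t+\lambda)v)-f(x_0+tv)\ge-M\lambda$ for small $\lambda>0$. Since $\alpha<1$, this gives $f_\alpha(x_0+tv;v)\ge0$, a contradiction. ■

We therefore work at $x_0$ alone. Let $X$ be arbitrary again, and let $\alpha=(\alpha_1,\dots,\alpha_m)$ have positive entries. A number $\alpha$ stands for the vector with equal entries. Put $\lambda^{\pm\alpha}y=(\lambda^{\pm\alpha_i}y^i)_i$ and
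$$F_\lambda(v)=\lambda^{-\alpha}\bigl(F(x_0+\lambda v)-F(x_0)\bigr),\qquad
\sigma(e,v)=\limsup_{\lambda\downarrow0,\ e'\to e,\ v'\to v}\bigl(e',F_\lambda(v')\bigr).$$
The function $\sigma$ is upper semicontinuous. If $\alpha\le1$ is a number and $F$ is locally Hölder of degree $\alpha$ at $x_0$, then the $F_\lambda$ are equicontinuous. In that case $\sigma(e,v)=(e,F)_\alpha(x_0;v)$, and $\sigma$ is continuous.

**DEFINITION 2.1.** Let $\Lambda\subset S$ be closed and let $T\subset X$ be nonempty, separable and convex. A *descent family* for $F$ on $\Lambda\times T$ is a multifunction $N:\Lambda\to2^T$ whose graph is open in $\Lambda\times T$ and is contained in $\{\sigma<0\}$. Its *index* is
$$\iota(e)=\inf\{k\ge0:\ H_k(T,N(e))\ne0\}\in\{0,1,\dots,\infty\}.$$

The largest descent family is $N(e)=\{v\in T:\sigma(e,v)<0\}$. Since $T$ is contractible, the index has the following properties.

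1. $\iota(e)=0$ if and only if $N(e)$ is empty.
2. $\iota(e)=1$ if and only if $N(e)$ is disconnected.
3. $\iota(e)=k$ if $N(e)$ has the homotopy type of the sphere $S^{k-1}$.
4. $\iota(e)=\infty$ if and only if $N(e)$ is nonempty and acyclic. This holds, for instance, if it is nonempty and convex.

**PROPOSITION 2.2.** Let $X$ be finite dimensional, let $F$ be locally Hölder of degree $\alpha\le1$ at $x_0$, and let (a) hold at the point $x_0$. Then
$$N(e)=\{v\in T:\ (e,\theta(v))<0\text{ for all }\theta\in\partial_\alpha F(x_0)\}\tag{2}$$
is a descent family.

*Proof.* Put $p_i=f^i_\alpha(x_0;\cdot)$ and $\varepsilon_i=\operatorname{sgn}e^i$. By (1) and oddness,
$$\max_{\theta\in\partial_\alpha F(x_0)}(e,\theta(v))=\sum_i|e^i|\,p_i(\varepsilon_iv).$$
The right side is continuous in $(e,v)$, so the graph of $N$ is open. By (a) and (1), $(-f^i)_\alpha(x_0;v)\le p_i(-v)$. Hence $\sigma(e,v)\le\sum_i|e^i|p_i(\varepsilon_iv)$. ■

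The next statement is a form of the Thom–Sebastiani join formula.

**PROPOSITION 2.3.** For $j=1,2$, let $p_j$ be continuous and positively homogeneous of the same positive degree on a normed space $X_j$. Then the index of $\{p_1(v_1)+p_2(v_2)<0\}$ in $X_1\times X_2$ is the sum of the indices of the sets $N_j=\{p_j<0\}$ in $X_j$.

*Proof.* Call the first set $N$, and put $O_1=N_1\times X_2$ and $O_2=X_1\times N_2$. Then $O_1\cap O_2\subset N\subset O_1\cup O_2$. The homotopy $(v_1,tv_2)$ retracts both $O_1$ and $N\cap O_1$ onto $N_1\times\{0\}$. The same argument applies to $O_2$.

By the Mayer–Vietoris sequence and the five lemma, the inclusion $N\subset O_1\cup O_2$ induces an isomorphism in homology. The Künneth formula now gives
$$H_*(X_1\times X_2,N)\cong H_*(X_1,N_1)\otimes H_*(X_2,N_2).\qquad■$$

## 3. Hölder open mapping theorems

We shall show that the descent directions can be assembled into one cycle lying over the whole sphere $S$. On such a cycle the equation is then solved by a homotopy argument.

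Fix a closed convex cone $K\subset\mathbb R^m$, and put
$$K^*=\{e:(e,y)\ge0\text{ for all }y\in K\},\qquad\Lambda=S\cap K^*.$$
Equations correspond to $K=\{0\}$ and $\Lambda=S$. Let $N$ be a descent family on $\Lambda\times T$, and put $E_k=\{e\in\Lambda:\iota(e)\le k\}$.

**DEFINITION 3.1.** The family $N$ satisfies the *dimension condition* if
$$\dim E_k<k\qquad\text{for }k=0,1,\dots,m-1.\tag{D}$$

Extend $N$ by setting $N(e)=T$ for $e\in S\setminus\Lambda$. The graph $\Gamma$ of the extension is open in $S\times T$, and $\iota=\infty$ outside $\Lambda$.

We use four facts about separable metric spaces [10, Chapters II and III].

- A space of dimension at most $n$ has a countable base whose members have boundaries of dimension at most $n-1$.
- A countable union of closed sets of dimension at most $n$ has dimension at most $n$ (the sum theorem).
- A union of $n$ sets of dimension at most $0$ has dimension at most $n-1$.
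- If $\dim Z\le0$, every point of the ambient space has arbitrarily small open neighbourhoods whose boundaries miss $Z$.

**LEMMA 3.1.** Each $E_k$ is $\sigma$-compact.

*Proof.* Fix a countable dense subset of $T$. Every singular cycle in an open subset of $T$ is homologous there to an affine cycle with vertices in this dense subset. To see this, subdivide finely, move the vertices slightly, and use straight line homotopies. There are only countably many such affine cycles.

For a reduced $q$-cycle $z$, let $O_z$ be the set of $e$ such that $z$ lies in $N(e)$. Let $O_z'$ be the set of $e$ such that $z$ bounds in $N(e)$. Both sets are open, since $\Gamma$ is open and chains have compact carriers. Hence
$$\{e:\widetilde H_q(N(e))\ne0\}=\bigcup_z(O_z\setminus O'_z)$$
is $\sigma$-compact, the union being over our countably many cycles. Finally, $E_k$ is the union of these sets for $0\le q<k$ and of the closed set $\{e:N(e)=\emptyset\}$. ■

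**LEMMA 3.2.** Given finitely many $\sigma$-compact subsets of $S$, there is $Z\subset S$ with $\dim Z\le0$ such that $\dim(E\setminus Z)\le\max\{\dim E-1,-1\}$ for each of the given sets $E$.

*Proof.* Let $\dim E=n\ge0$. If $n\geq1$, let $E^1$ be the union of the boundaries of a countable base of $E$, chosen so that these boundaries have dimension at most $n-1$. Then $E^1$ is $\sigma$-compact, $\dim E^1\le n-1$ and $\dim(E\setminus E^1)\le0$.

Repeating this gives $\sigma$-compact sets $E=E^0\supset\dots\supset E^n$ with $\dim E^n\le0$ and with successive differences of dimension at most $0$. Thus $\dim(E\setminus E^n)\le n-1$. Let $Z$ be the union of the sets $E^n$ obtained from all the given sets. The sum theorem gives $\dim Z\le0$. ■

**LEMMA 3.3.** If (D) holds, then $H_{m-1}(S\times T,\Gamma)=0$.

*Proof.* For closed $A\subset S$ put
$$W_A=\Gamma\cup\bigl((S\setminus A)\times T\bigr),\qquad h_n(A)=H_n(S\times T,W_A).$$
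For $A'\subset A$, the inclusion $W_A\subset W_{A'}$ gives a restriction map $h_n(A)\to h_n(A')$. These groups have three properties.

(i) The sets $W_A$ are open, $W_{A\cup A'}=W_A\cap W_{A'}$ and $W_{A\cap A'}=W_A\cup W_{A'}$. So there is an exact Mayer–Vietoris sequence
$$h_{n+1}(A\cap A')\to h_n(A\cup A')\to h_n(A)\oplus h_n(A').$$

(ii) If $c\in h_n(A)$ restricts to zero at a point $e\in A$, then it restricts to zero on a closed neighbourhood of $e$ in $A$. Indeed, $W_{\{e\}}$ is the increasing union of the open sets $W_{A'}$ as such neighbourhoods $A'$ shrink to $e$, and chains have compact carriers.

(iii) We have $W_{\{e\}}=(S\times N(e))\cup((S\setminus\{e\})\times T)$. The homology of $(S,S\setminus\{e\})$ is one dimensional and lies in degree $m-1$. The Künneth formula therefore gives $h_{m-1+j}(\{e\})\cong H_j(T,N(e))$.

Redefine $E_m=S$. Say that a closed set $A\subset S$ has *type* $j$ if
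$$\dim(A\cap E_k)\le\max\{k-1-j,-1\}\qquad\text{for }k=0,\dots,m.$$
We prove by downward induction on $j=m,\dots,0$ that $h_{m-1+j}(A)=0$ for every $A$ of type $j$. This suffices, since $S$ has type $0$ by (D).

A set of type $m$ is empty, as the case $k=m$ shows. So the claim holds for $j=m$.

Let $j<m$, let $A$ have type $j$, and let $c\in h_{m-1+j}(A)$. The case $k=j$ shows that $A\cap E_j=\emptyset$. By (iii), $c$ restricts to zero at every point of $A$. Apply Lemma 3.2 to the sets $A\cap E_k$, which are $\sigma$-compact by Lemma 3.1. Every closed subset of $A$ that misses the resulting set $Z$ has type $j+1$.

By (ii) and compactness, $A$ has a relatively open cover $V_1,\dots,V_s$ such that $c$ restricts to zero on each $\overline V_i$ and each $\overline V_i\setminus V_i$ misses $Z$. Put
$$A_i=\overline V_1\cup\dots\cup\overline V_i,\qquad A_i'=\overline V_{i+1}\setminus(V_1\cup\dots\cup V_i).$$
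Then $A_{i+1}=A_i\cup A_i'$. The set $A_i\cap A'_i$ is closed and lies in $\bigcup_{l\le i}(\overline V_l\setminus V_l)$, so it has type $j+1$. By the induction hypothesis, $h_{m+j}(A_i\cap A_i')=0$.

Now (i) shows that if $c$ restricts to zero on $A_i$, then it restricts to zero on $A_{i+1}$. Since $A_s=A$, we get $c=0$. ■

**LEMMA 3.4.** If (D) holds, there are compact sets $T_0\subset T$ and $P\subset\Gamma\cap(\Lambda\times T_0)$ with the following property. Every continuous $G:T_0\to\mathbb R^m$ such that $(e,G(v))<0$ for all $(e,v)\in P$ takes a value in $-K$.

*Proof.* By Lemma 3.3, the projection $\pi:\Gamma\to S$ is surjective on $\widetilde H_{m-1}$. Choose a reduced cycle $z$ in $\Gamma$ with $\pi_*[z]\ne0$, and let $|z|$ be its compact carrier. Put $P=|z|\cap(\Lambda\times T)$. Let $T_0$ be the union of the segments joining a fixed point of $T$ to the points of the projection of $|z|$ on $T$. This set is compact and contractible.

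Suppose that $G$ satisfies the inequalities but misses $-K$. Let $\Pi$ be the nearest point projection onto $K^*$. Recall that $(\Pi y,y)=|\Pi y|^2$, and that $\Pi y=0$ exactly when $y\in-K$. So
$$u(v)=\Pi G(v)/|\Pi G(v)|$$
is a continuous map $T_0\to\Lambda$, and $(u(v),G(v))>0$.

For $(e,v)\in|z|$ we have $e\ne u(v)$, because either $e\notin\Lambda$ or $(e,G(v))<0$. Hence $\pi$ is homotopic on $|z|$ to $(e,v)\mapsto-u(v)$. The latter map factors through the contractible set $T_0$. This contradicts $\pi_*[z]\ne0$. ■

**THEOREM 3.1.** *Let $C\subset X$ be convex, let $x_0\in U\cap\overline C$, and let $F:U\to\mathbb R^m$ be continuous. Suppose that*

1. *$K$ is a closed convex cone with $\lambda^\alpha K=K$ for all $\lambda>0$ (which is automatic if $\alpha$ is a number or $K=\{0\}$);*
2. *$T$ is a nonempty separable convex subset of the closure of $\bigcup_{t>0}t(C-x_0)$;*
3. *$F$ has a descent family on $\Lambda\times T$ that satisfies* (D).

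*Then there are $\kappa,r_0>0$ such that, for $0<r\le r_0$, every continuous $G:C\cap B(x_0,r)\to\mathbb R^m$ with $|G^i-f^i|\le\kappa r^{\alpha_i}$ for all $i$ satisfies*
$$F(x_0)\in G\bigl(C\cap B(x_0,r)\bigr)+K .$$
*In particular,*
$$F(x_0)+\prod_{i=1}^m[-\kappa r^{\alpha_i},\kappa r^{\alpha_i}]\subset F\bigl(C\cap B(x_0,r)\bigr)+K,\tag{3}$$
*and so $F(x_0)\in\operatorname{int}\bigl(F(U\cap C)+K\bigr)$.*

*Proof.* Take $T_0$ and $P$ from Lemma 3.4. Since $\sigma<0$ on the compact set $P$, there are $\gamma,\delta>0$ such that
$$(e,F_\lambda(v'))\le-\gamma\quad\text{whenever }(e,v)\in P,\ \|v'-v\|<\delta,\ 0<\lambda<\delta.\tag{4}$$
Cover $T_0$ by finitely many balls $B(w_j,\delta/2)$, where $w_j=t_j(c_j-x_0)$, $t_j>0$ and $c_j\in C$. Let $(\mu_j)$ be a subordinate partition of unity on $T_0$.

For $\lambda\le1/\max_jt_j$ choose $c_\lambda\in C$ with $\|c_\lambda-x_0\|<\lambda\delta/2$, and put
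$$\xi_\lambda(v)=c_\lambda+\lambda\sum_j\mu_j(v)t_j(c_j-c_\lambda).$$
This is a continuous map $T_0\to C$. Moreover,
$$\xi_\lambda(v)-x_0=\lambda\sum_j\mu_j(v)w_j+\Bigl(1-\lambda\sum_j\mu_j(v)t_j\Bigr)(c_\lambda-x_0).$$
Hence $\xi_\lambda(v)=x_0+\lambda v'$ with $\|v'-v\|<\delta$.

Put $\rho=\delta+\max_{T_0}\|v\|$, and choose $\kappa>0$ with $\kappa\,|(\rho^{\alpha_1},\dots,\rho^{\alpha_m})|<\gamma$. Let $r$ be so small that $B(x_0,r)\subset U$ and that $\lambda=r/\rho$ meets the restrictions above. Then $\xi_\lambda(T_0)\subset C\cap B(x_0,r)$.

For $G$ as in the statement, put
$$\widetilde G(v)=\lambda^{-\alpha}\bigl(G(\xi_\lambda(v))-F(x_0)\bigr).$$
Then $|\widetilde G(v)-F_\lambda(v')|<\gamma$. By (4), $(e,\widetilde G(v))<0$ on $P$. Lemma 3.4 gives $v$ with $\widetilde G(v)\in-K$, that is, $F(x_0)\in G(\xi_\lambda(v))+K$. To obtain (3), take $G=F-y$ with $y$ in the box. ■

By Proposition 2.2, the theorem takes the following form in the setting of [11].

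**COROLLARY 3.1.** Let $X$ be finite dimensional, let $C$ be convex, let $L$ be a subspace and let $x_0\in U\cap\overline C\cap L$. Let $F$ be locally Hölder of degree $\alpha\le1$. Assume (a) at $x_0$ only, and assume (c). Suppose that the family (2), with $T=C\cap L-x_0$, satisfies $\dim E_k<k$ for $1\le k\le m-1$. Then (3) holds with $K=\{0\}$, and $F(x_0)\in\operatorname{int}F(U\cap C)$.

For $m=1$ the last assumption is void, so the corollary covers Example 3.1 of [11]. For $m=2$ it says that $N(e)$ is connected for a dense set of $e$.

**REMARK 3.1.** Let $C=X$ be finite dimensional and $K=\{0\}$. Suppose that $F_\lambda$ converges locally uniformly to a model $\theta$ which has a zero $h$ with surjective derivative $A=\theta'(h)$. Take $0<\varepsilon<\min_{e\in S}\|A^*e\|$, and a ball $T$ about $h$ on which $|\theta(v)-A(v-h)|\le\varepsilon\|v-h\|$. The sets
$$N(e)=\{v\in T:(e,A(v-h))<-\varepsilon\|v-h\|\}$$
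are nonempty and convex, and they form a descent family. So a regular zero yields a family with $\iota\equiv\infty$.

We next show that every inequality in (D) is needed. Below, $\Psi(y)=|y|^{\alpha-1}y$ with $0<\alpha\le1$ and $\Psi(0)=0$. This mapping is Hölder of degree $\alpha$.

**EXAMPLE 3.1.** Fix $0\le k\le m-1$, and let $X=T=\mathbb R^m$, $x_0=0$ and $K=\{0\}$. Put $\mu(x)=\min_{i\le k+1}|x^i|$. For $0\le t\le1$ define
$$\tau_t(x)^i=\operatorname{sgn}(x^i)\bigl(|x^i|-t\mu(x)\bigr)\quad(i\le k+1),\qquad\tau_t(x)^i=x^i\quad(i>k+1).$$
Then $\tau_1$ is a Lipschitz retraction onto $H=\{y:y^1\cdots y^{k+1}=0\}$, and $\tau_1\tau_t=\tau_1$.

The mapping $F=\Psi\circ\tau_1$ is odd, Hölder and positively homogeneous of degree $\alpha$. Thus $\partial_\alpha(\pm F)(0)=\{\pm F\}$, and (a) holds at $0$. The image of $F$ is $H$, which has empty interior.

The family (2) is $N(e)=\{v:(e,\tau_1v)<0\}$. Using $\tau_t$ and then a radial homotopy, we retract $N(e)$ onto the union of the affine sets
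$$\{y:y^i=0,\ (e,y)=-1\},\qquad i\le k+1.$$
The sets with $i\in I$ have a common point exactly when $\operatorname{supp}e\not\subset I$. If $\operatorname{supp}e=\{1,\dots,k+1\}$, their nerve is the boundary of a $k$-simplex. Otherwise the nerve is a simplex or a cone. By the nerve theorem for convex sets, $\iota(e)=k$ in the first case and $\iota(e)=\infty$ in the second.

So $\dim E_k=k$, and all the other inequalities in (D) hold. For $k\ge1$, condition (c) holds as well.

The position of the sets $E_k$ in the sphere makes no difference either, as long as they are semialgebraic.

**THEOREM 3.2.** *Let $0<\alpha\le1$, and let $\nu:S\to\{0,1,\dots,\infty\}$ have semialgebraic sublevel sets. The following are equivalent.*

(i) *$\dim\{\nu\le k\}<k$ for $k=0,\dots,m-1$.*

(ii) *Every locally Hölder $F:\mathbb R^m\to\mathbb R^m$ of degree $\alpha$ that has at $0$ a descent family on $S\times\mathbb R^m$ with $\iota\ge\nu$ satisfies $F(0)\in\operatorname{int}F(\mathbb R^m)$.*

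*Proof.* Theorem 3.1 shows that (i) implies (ii).

Suppose that $E=\{\nu\le k\}$ has dimension at least $k$. Then $E$ contains a smooth $k$-dimensional submanifold of $S$. So there is a homeomorphism $\chi$ of $\mathbb R^k\times\mathbb R^{m-1-k}$ onto an open subset of $S$ of diameter less than $1$, with $\chi(\mathbb R^k\times\{0\})\subset E$. Put $e_0=\chi(0)$. For $y=(y',y'')$ let
$$W(y)=\{w:\ |w-y|<1,\ \text{and }w'\ne0\text{ or }(y'',w'')>0\}.$$
The graph of $W$ is open, and $0\notin W(y)$. The sets $W(y)$ have the following shapes.

- If $|y|\ge1$, then $W(y)$ is the whole ball $B(y,1)$. Indeed, $w'=0$ and $(y'',w'')\le0$ imply $|w-y|\ge|y|$.
- If $y''\ne0$, moving $w''$ linearly to $y''$ retracts $W(y)$ onto a convex set.
- If $y''=0$ and $|y|<1$, then $W(y)$ has the homotopy type of $S^{k-1}$, which is empty for $k=0$.

Let $O=\chi(\{|y|<2\})$. By compactness we can choose $0<\delta<\min\{1,\operatorname{dist}(e_0,S\setminus O)\}$ such that $S\cap B(\chi(y),\delta)\subset\chi(W(y))$ for $1\le|y|\le2$. Define
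$$V(e)=\chi(W(y))\ \text{ if }e=\chi(y)\in O,\qquad V(e)=S\cap B(e,\delta)\ \text{ if }e\notin O .$$
The graph of $V$ is open. It is the union of its part over $O$ and the open set of pairs $(e,u)$ with $e\notin\chi(\{|y|\le1\})$ and $|u-e|<\delta$. Every $u\in V(e)$ satisfies $u\ne e_0$ and $(e,u)>0$.

Put $N(e)=\{tu:t>0,\ u\in V(e)\}$. The index of this family equals $k$ on a subset of $E$ and $\infty$ elsewhere, so $\iota\ge\nu$. Finally, let
$$F(v)=-\Psi\bigl(\operatorname{dist}(v,\mathbb R_+e_0)\,v/|v|\bigr),\qquad F(0)=0 .$$
The argument of $\Psi$ is Lipschitz in $v$. So $F$ is Hölder and positively homogeneous of degree $\alpha$, and $\sigma(e,v)=(e,F(v))<0$ for $v\in N(e)$. But $F$ omits all the points $-te_0$ with $t>0$. Thus (ii) fails. ■

For sums in separate variables, (D) can be checked without computing homology. Let $X=X_1\times\dots\times X_s$ be separable, let $x_0=0$, and let $F(x)=\sum_jF_j(x_j)$. Assume that each $F_j$ is locally Hölder of degree $\alpha\le1$. Introduce the closed sets
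$$M_j=\{e\in S:\ (e,F_j)_\alpha(0;v)\ge0\text{ for all }v\in X_j\}.$$

**THEOREM 3.3.** (i) *If $\dim\bigl(S\cap\bigcap_{j\notin J}M_j\bigr)<|J|$ for every $J\subset\{1,\dots,s\}$, then* (3) *holds with $C=X$ and $K=\{0\}$.*

(ii) *Fix subspaces $L_1,\dots,L_s$ of $\mathbb R^m$. Consider all sums as above in which $F_j$ maps into $L_j$ and $M_j=S\cap L_j^\perp$. They are all open at $0$ if and only if*
$$\dim\sum_{j\notin J}L_j\ge m-|J|\qquad\text{for every }J\subset\{1,\dots,s\}.\tag{5}$$

*Proof.* (i) The sets $N(e)=\{v:\sum_j(e,F_j)_\alpha(0;v_j)<0\}$ form a descent family. By Proposition 2.3, $\iota(e)$ is at least the number of $j$ with $e\notin M_j$. So $E_k$ lies in the union of the sets $S\cap\bigcap_{j\notin J}M_j$ with $|J|\le k$. The sum theorem gives (D).

(ii) Here (5) is precisely the hypothesis of (i), which proves sufficiency. For the converse, choose vectors $a_{j1},\dots,a_{jn}$ that span $L_j$ positively, and put
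$$F_j(v)=\sum_ib_i(v)a_{ji},\qquad b_i(v)=\Bigl(|v^i|-2\max_{l\ne i}|v^l|\Bigr)_+^\alpha\quad(v\in\mathbb R^n).\tag{6}$$
At most one $b_i(v)$ is nonzero, so the image of $F_j$ is the union of the rays $\mathbb R_+a_{ji}$. In particular $M_j=S\cap L_j^\perp$. If (5) fails for some $J$, the image of $F$ lies in finitely many subspaces of dimension less than $m$. ■

Condition (5) is the one in Rado's theorem on independent transversals [13]. The case $s=m$, $L_j=\mathbb R^m$ is a nonlinear counterpart of Bárány's colourful Carathéodory theorem for cones [6].

**EXAMPLE 3.2.** Let $s=m\ge3$, and let $L_j$ be spanned by the basis vectors numbered $j$ and $j+1$ modulo $m$. Then (5) holds. Choose triples $a_{j1},a_{j2},a_{j3}$ spanning $L_j$ positively, such that $a_{1i_1},\dots,a_{mi_m}$ are always linearly independent. This is possible because the determinant does not vanish identically on $L_1\times\dots\times L_m$.

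Let $\Theta:\mathbb R^{3m}\to\mathbb R^m$ be the sum of the mappings (6). Adding a term $o(\|x\|^\alpha)$ does not change $\sigma$. So every continuous mapping $\Theta(x)+o(\|x\|^\alpha)$ is open at $0$, with the rate (3).

The model $\Theta$ has no regular zero. In fact it is open at none of its zeros $v\ne0$. To see this, take $j$ with $v_j\ne0$. The supports of the $b_i$ meet only at the origin, so near $v_j$ the mapping $F_j$ takes values in a single ray $\mathbb R_+a_{ji}$. By linear independence, $\Theta$ omits all the points $-ta_{ji}$, $t>0$, near $v$.

A uniform bound $\iota\ge m$, as in the index theorem, also fails for the largest descent family. The descent set of $(e,F_j)$ is empty if $e\perp L_j$ and disconnected otherwise. By Proposition 2.3, $\iota(e)$ is the number of $j$ with $e\not\perp L_j$. This number is always finite, and it equals $2$ at the basis vectors.

**COROLLARY 3.2.** Let $X$ be separable, let $K$ be a closed convex cone, and suppose that
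$$F(x_0+h)=F(x_0)+Ah+Q(h)+o(\|h\|^2),$$
with $A$ continuous linear and $Q$ continuous quadratic. For $e\in\Lambda$ with $A^*e=0$, let $\operatorname{ind}(e)$ be the negative Morse index of $(e,Q)$ on $\ker A$. If
$$\dim\{e\in\Lambda:\ A^*e=0,\ \operatorname{ind}(e)\le k\}<k\qquad\text{for }k=0,\dots,m-1,$$
then $F(x_0)\in\operatorname{int}(F(U)+K)$.

*Proof.* Apply Theorem 3.1 with $\alpha=2$ to the mapping $(u,w)\mapsto F(x_0+\|u\|u+w)$, defined near the origin of $X\times\ker A$. Here
$$\sigma(e,(u,w))=\|u\|(e,Au)+(e,Q(w)).$$
The negative set of the first term has index $\infty$ if $A^*e\ne0$, and index $0$ otherwise. By Proposition 2.3, it remains to show that $\{(e,Q)<0\}\subset\ker A$ has index $\operatorname{ind}(e)$.

If $\operatorname{ind}(e)$ is finite, take a maximal negative subspace $V$. Shrinking its $(e,Q)$-orthogonal complement retracts the set onto $V\setminus\{0\}$. If $\operatorname{ind}(e)=\infty$, every reduced cycle is homologous to an affine one. That cycle lies in a finite dimensional subspace of arbitrarily large Morse index, so it bounds. ■

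For $K=\{0\}$ and corank $c$, the vectors $e$ in question form a sphere of dimension $c-1$. So the hypothesis $\operatorname{ind}\ge c$ of the index theorem [2, Theorem 20.3] implies ours. The converse fails for $A=0$ and $Q^i(x)=(x^{2i-1})^2-(x^{2i})^2$ with $m\ge2$, where $\operatorname{ind}(e)=|\operatorname{supp}e|$.

## 4. Necessary conditions of optimality

Let $\Omega\subset X$ be convex and let $g_{-\mu},\dots,g_n$ be continuous on $U$. Consider the problem
$$\text{minimize }g_0(x),\qquad g_i(x)\le0\ \ (i<0),\qquad g_i(x)=0\ \ (i>0),\qquad x\in\Omega.\tag{P}$$
For a feasible point $x_0$, let $I$ consist of $0,\dots,n$ and of the indices $i<0$ with $g_i(x_0)=0$. Put $F=(g_i)_{i\in I}$ and
$$\Lambda=\{\beta\in\mathbb R^I:\ |\beta|=1,\ \beta_i\ge0\text{ for }i\le0\}.$$
The sign conditions and complementary slackness are thus built into $\Lambda$. Choose any orders $\alpha_i>0$. For example, smooth constraints may be given order $1$ and a Hölder objective a smaller order.

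**THEOREM 4.1.** *Let $x_0$ be a local solution of* (P). *Let $T$ be a nonempty separable convex subset of the closure of $\bigcup_{t>0}t(\Omega-x_0)$, and let $N$ be any descent family for $F$ on $\Lambda\times T$. Then there are $k\in\{0,\dots,|I|-1\}$ and a compact set $M\subset\Lambda$ such that*
$$\dim M\ge k\qquad\text{and}\qquad\iota(\beta)\le k\ \text{ for all }\beta\in M .$$

*Proof.* Let $K=\{y:y_i\ge0\text{ for }i\le0,\ y_i=0\text{ for }i>0\}$. Then $\Lambda=S\cap K^*$ and $\lambda^\alpha K=K$.

Suppose that (D) holds. For each small $r$, (3) gives $x\in\Omega\cap B(x_0,r)$ which satisfies the constraints indexed by $I\setminus\{0\}$ and has $g_0(x)\le g_0(x_0)-\kappa r^{\alpha_0}$. The inactive constraints hold at $x$ by continuity. This contradicts local optimality.

Hence $\dim E_k\ge k$ for some $k$. By Lemma 3.1 and the sum theorem, $E_k$ contains a compact set of dimension at least $k$. ■

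For the largest descent family, the case $k=0$ is a rule of the classical form: some $\beta\in\Lambda$ satisfies $\sigma(\beta,v)\ge0$ for all $v\in T$. If no such $\beta$ exists, there is a set of multipliers of positive dimension whose descent sets have nonzero reduced homology.

**THEOREM 4.2.** *Let $X$ be finite dimensional and let $x_0$ be a local solution of* (P). *Let $F$ be locally Hölder of degree $\alpha\le1$ at $x_0$, and let* (a) *hold at $x_0$. Suppose that the sets* (2), *with $T=\Omega-x_0$, are empty or acyclic for all $\beta\in\Lambda$ outside a set of dimension at most $0$. Then some $\beta\in\Lambda$ satisfies*
$$\inf_{x\in\Omega}\ \max_{\xi\in\sum_{i\in I}\beta_i\partial_\alpha g_i(x_0)}\xi(x-x_0)\ge0.\tag{7}$$

*Proof.* Inequality (7) says that $N(\beta)$ is empty. If it failed for every $\beta$, we would have $E_0=\emptyset$ and $\dim E_k\le0$ for all $k\ge1$. This contradicts Theorem 4.1. ■

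Inequality (7) is the conclusion of [11, Theorem 4.4], here with signs and complementary slackness. That theorem assumes (a) and (b) with $L=X$ and $\alpha<1$. Under those assumptions the proof of Proposition 2.1 gives $0\in\partial_\alpha g_i(x_0)$ for all $i$, so that every $\beta$ satisfies (7).

The last example shows that the topological assumption in Theorem 4.2 cannot be omitted.

**EXAMPLE 4.1.** Take $(f^1,f^2)$ from Example 3.1 with $m=2$ and $k=1$, so that $f^1f^2\equiv0$. Minimize $g_0=f^1+f^2$ on $\mathbb R^2$ subject to $g_1=f^1-f^2=0$. Both $f^i$ vanish on the feasible set, so $x_0=0$ is a solution. Condition (a) holds at $0$.

For every $\beta\ne0$, the functional $\beta_0g_0+\beta_1g_1$ is odd, homogeneous and not identically zero. So it takes negative values, and (7) fails. On the other hand, $\iota(\beta)=1$ whenever $\beta_0\ne\pm\beta_1$. Thus Theorem 4.1 holds with $k=1$.
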